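\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HSP}{\mathsf{HSP}}
\newcommand{\rAHSP}{\mathsf{rAHSP}}
\newcommand{\GSP}{\mathsf{GSP}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\od}{\mathsf{d}}
\newcommand{\sr}{\mathsf{sr}}
\newcommand{\E}{\mathbb{E}}

\title{Tight sample complexity of the hidden subgroup problem\\ for every candidate family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hidden subgroup problem ($\HSP$), a function $f$ on a finite group $G$ labels the cosets of an unknown member of a family $\cH$ of subgroups. Ye and Li gave upper and lower bounds on the number of classical uniform examples $(x,f(x))$ needed to identify the subgroup. Their bounds match for generalized Simon's problem, but in general they can be exponentially far apart. We prove the following.
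\begin{enumerate}
\item[i)] For every finite group and every family of at least two candidates, the sample complexity is
$\Theta\big(\max_N\max\{d_N,\sqrt{Nd_N}\}+\sqrt{N_*}\big)$, with absolute constants. Here $N_*$ is the second largest index of a candidate, and $d_N$ is a counting invariant of the candidates of index $N$, which we call the overlap dimension.
\item[ii)] The overlap dimension is given by a closed formula up to a factor $\log\log N$, and this factor is attained. For candidates of a common index we also bound the leading constant of the sample complexity. For generalized Simon's problem of growing rank we determine it.
\item[iii)] We obtain tight bounds for the restricted Abelian problem of Ye and Li, and for the subgroups of any given index in any finite Abelian group. We also show that their upper bound in terms of rank fails for some non-Abelian groups.
\end{enumerate}
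One ingredient is a threshold theorem, with a window of constant width, for the subgroup lattice of an arbitrary finite group.
\end{abstract}

\section{Introduction}
\subsection{Background}
\textbf{Hidden subgroup problem.}
The algorithms of Simon \cite{Simon} and Shor \cite{Shor} both recover a subgroup from a function that separates its cosets. This task has become a standard setting for comparing quantum and classical computation. We study the identification version over finite groups, which need not be Abelian.

\medskip\noindent
\textbf{Sample and query complexity.}
A query algorithm chooses the points at which it sees the function, whereas a sample algorithm is handed random points. Nayak \cite{Nayak} and Ye and Li \cite{YLdet} gave deterministic query algorithms for $\HSP$. For subgroups of rank $k$ in $\mathbb{Z}_p^n$, the query upper bound $O(\max\{k,\sqrt{kp^{n-k}}\})$ of Ye et al.\ \cite{YHLW} was recently matched by Canonne, Chen and Mestre \cite{CCM}. The present paper concerns sample algorithms.

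\medskip\noindent
\textbf{Sample complexity of the hidden subgroup problem.}
For quantum examples, general bounds are due to Ettinger, H{\o}yer and Knill \cite{EHK} and to Hayashi, Kawachi and Kobayashi \cite{HKK}. For classical examples, the closest work is that of Ye and Li \cite{YL}, and we know of no later improvement for general families. Their Theorem~5 states the bounds
\begin{equation}\label{eq:YLlow}
\Omega\left(\max\left\{\min_{H\in\cH}\frac{\log|\cH|}{\log [G:H]},\ \min_{H\in\cH}\sqrt{[G:H]\frac{\log|\cH|}{\log [G:H]}}\right\}\right)
\end{equation}
and
\begin{equation}\label{eq:YLup}
O\left(\max_{H\in\cH}\max\left\{\sr(\cH),\sqrt{[G:H]\,\sr(\cH)}\right\}\right),
\end{equation}
where $\sr(\cH)$ is the largest rank (minimum number of generators) of a candidate. Their algorithm turns collisions into uniform elements of the hidden subgroup, and ours starts in the same way.

\medskip\noindent
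\textbf{Motivation.}
Neither bound gives the right order in general. If one hyperplane of $\mathbb{Z}_2^n$ is added to the candidates of Simon's problem, \eqref{eq:YLlow} drops to $\Omega(\sqrt n)$, although $\Omega(2^{n/2})$ examples are still needed. If $\cH$ consists of two hyperplanes, \eqref{eq:YLup} is $O(n)$, although $O(1)$ examples suffice. The number, orders and ranks of the candidates say little about how they overlap. We look for an invariant that measures this overlap and gives both bounds.

\subsection{Problem statement and our results}\label{sec:results}
We use the three problems of \cite{YL}.

\begin{definition}[$\HSP$]\ \\
\textbf{Given:} A finite group $G$, a family $\cH$ of at least two subgroups, and independent examples $(x,f(x))$ of an unknown $f:G\to V$, with $x$ uniform in $G$.\\
\textbf{Promise:} For some $H\in\cH$, we have $f(x)=f(y)$ exactly when $xH=yH$.\\
\textbf{Problem:} Output $H$.
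\end{definition}

We assume that the finite set $V$ is large enough for every candidate to occur. Let $S_\delta(\cH)$ be the least $T$ such that some algorithm with $T$ examples errs with probability at most $\delta$ on every admissible $f$. The \emph{sample complexity} is $S_{1/3}(\cH)$.

\begin{definition}[$\rAHSP$ and $\GSP$]
The restricted Abelian hidden subgroup problem ($\rAHSP$) is the case $G=\prod_{i=1}^m\mathbb{Z}_{p_i}^{n_i}$, with each $p_i$ prime, in which the candidates are all products $\prod_i H_i$ with $H_i\le\mathbb{Z}_{p_i}^{n_i}$ of rank $k_i$. Here $1\le k_i<n_i$. Generalized Simon's problem ($\GSP$) is the case $m=1$, with parameters $p,n,k$.
\end{definition}

Our invariant is the first Cartesian power at which the candidates become mostly disjoint.

\begin{definition}[Overlap dimension]
Let $\cF$ be a nonempty family of subgroups of a common order $h$. Its \emph{overlap dimension} $\od(\cF)$ is the least integer $j\ge0$ such that
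\[
\Big|\bigcup_{H\in\cE}H^j\Big|>\frac12\,|\cE|\,h^j\qquad\text{for every nonempty }\cE\subseteq\cF .
\]
\end{definition}

Thus $\od(\cF)=0$ exactly when $|\cF|=1$. By inclusion--exclusion, $\od(\cF)$ depends only on the orders of the intersections of members of $\cF$.

Split $\cH$ into its nonempty \emph{layers} $\cH_N=\{H\in\cH:[G:H]=N\}$, and put $d_N=\od(\cH_N)$. Let $N_*$ be the second largest index of a candidate, counted with multiplicity. Our main result is the following.

\begin{theorem}\label{thm:main}
For every finite group $G$, every family $\cH$ of at least two subgroups, and every $\delta$ with $4^{-N_*}\le\delta\le1/3$,
\[
S_\delta(\cH)=\Theta\left(\max_N\max\left\{d_N,\sqrt{Nd_N}\right\}+\sqrt{N_*\log(1/\delta)}\right).
\]
The implied constants are absolute.
\end{theorem}

The value $\delta=1/3$ is always allowed. The theorem shows in particular that different layers interact only through $N_*$, however many layers there are.

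The dimension can be estimated from ordinary unions. For a family $\cF$ of at least two subgroups of order $h$, let
\[
\rho(\cF)=\max_{\cE\subseteq\cF,\ |\cE|\ge2}\ \frac{\log|\cE|}{\log\big(|\bigcup_{H\in\cE}H|/h\big)} .
\]
Taking $\cE=\cF$ and enlarging the union to $G$ gives the ratio in \eqref{eq:YLlow}.

\begin{theorem}\label{thm:rho}
If $\cF$ consists of at least two subgroups, all of index $N$, then
\[
\rho(\cF)/3\le\od(\cF)\le O\big(\rho(\cF)\log\log(2N)\big).
\]
There are families with $N\to\infty$, $\rho\le2$ and $\od=\log\log N+O(1)$.
\end{theorem}

For a single layer we also control the leading constant. Put
\[
\mu_N(T)=T-N\big(1-(1-1/N)^T\big).
\]
This is the expected number of repeats among $T$ uniform draws from $N$ values. It is asymptotic to $T^2/(2N)$ for $1\ll T\ll N$, and to $T$ for $T\gg N$.

\begin{theorem}\label{thm:sharp}
Suppose all candidates have index $N$. Let $d=\od(\cH)$, and let $a$ be the minimum of $[H:H\cap K]$ over distinct $H,K\in\cH$. For fixed $0<\delta\le1/3$ and $d\to\infty$, uniformly in $G$ and $\cH$,
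\[
(1-o(1))\,\frac{d}{1+1/\ln a}\ \le\ \mu_N\big(S_\delta(\cH)\big)\ \le\ (1+o(1))\,d .
\]
\end{theorem}

Since $a\ge2$, the two sides differ by a factor of at most $2.45+o(1)$. They agree when $a\to\infty$. Computing the dimension gives the following corollaries.

\begin{corollary}\label{cor:rahsp}
For $\rAHSP$, let $N=\prod_i p_i^{n_i-k_i}$, and let $\kappa$ be the least integer with $\sum_i p_i^{k_i-\kappa}\le1$. The sample complexity is $\Theta(\max\{\kappa,\sqrt{\kappa N}\})$. If the primes are distinct, then $\kappa=\Theta(\max_ik_i)$.
\end{corollary}

\begin{corollary}\label{cor:abelian}
Let $G$ be a finite Abelian group, let $N>1$ divide $|G|$, and let $\cH$ consist of all subgroups of index $N$. Let $r_p$ be the rank of the Sylow $p$-subgroup of $G$, and $v_p$ the exponent of $p$ in $|G|/N$. Put $k=\max_{p\mid N}\min\{r_p-1,v_p\}$. If $k\ge1$, the sample complexity is $\Theta(\max\{k,\sqrt{kN}\})$. If $k=0$, there is only one candidate.
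\end{corollary}

\begin{corollary}\label{cor:gsp}
For $\GSP$ with $N=p^{n-k}$ and $k\to\infty$, the sample complexity $S$ satisfies $\mu_N(S)=(1+o(1))k$. In particular, $S\sim\sqrt{2kN}$ if $k=o(N)$, and $S\sim k$ if $N=o(k)$.
\end{corollary}

\begin{corollary}\label{cor:alt}
For every large $n$ there is a family of candidates, all of rank $2$ and of one index $N$, with sample complexity $(1+o(1))\sqrt{2nN}$. Hence \eqref{eq:YLup} does not hold for all finite groups.
\end{corollary}

The bound \eqref{eq:YLup} is correct for Abelian candidates; see Remark~\ref{rem:rank}. Table~\ref{tab} compares the results.

\begin{table}[ht]
\caption{Classical sample complexity. Here $\Phi_N(x)=\max\{x,\sqrt{Nx}\}$.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & Stated in \cite{YL} & This paper\\ \hline
$\HSP$ & \eqref{eq:YLlow} and \eqref{eq:YLup} & $\Theta(\max_N\Phi_N(d_N)+\sqrt{N_*})$\\ \hline
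$\rAHSP$ & $\Omega(\Phi_N(\min_i k_i))$, $O(\Phi_N(\max_i k_i))$ & $\Theta(\Phi_N(\kappa))$\\ \hline
$\GSP$ & $\Theta(\Phi_N(k))$ & $\mu_N(S)\sim k$ as $k\to\infty$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:pre} collects facts about collisions and the overlap dimension. Section~\ref{sec:bounds} proves Theorems~\ref{thm:main}--\ref{thm:sharp}, and Section~\ref{sec:app} proves the corollaries. Section~\ref{sec:con} closes with two questions.

\section{Preliminary}\label{sec:pre}
We write $\log$ for the binary logarithm, $[T]=\{1,\dots,T\}$, and $(N)_b=N(N-1)\cdots(N-b+1)$. A subgroup \emph{contains} a tuple if it contains every entry.

Let $X_1,\dots,X_T$ be the sampled points, and let $\pi$ be the partition of $[T]$ according to the labels $f(X_i)$. Let $i^*$ be the least element of the block of $i$. Call $i$ a \emph{repeat} if $i\ne i^*$, and let $J$ be the number of repeats. The \emph{collision tuple} $Z\in G^J$ lists the elements $X_{i^*}^{-1}X_i$ over the repeats $i$, in increasing order of $i$.

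\begin{lemma}\label{lem:coll}
Suppose the hidden subgroup $H$ has index $N$.
\begin{enumerate}
\item A partition with $b$ blocks has probability $(N)_b/N^T$. Given $\pi$, the tuple $Z$ is uniform on $H^J$.
\item $\E J=\mu_N(T)\le\min\{T,T^2/(2N)\}$ and $\operatorname{Var}J\le2\mu_N(T)$.
\item If $s\ge1$ is an integer and $T\ge s+5\lceil\sqrt{Ns}\rceil$, then $\Pr\{J<s\}\le e^{-s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The cosets $X_iH$ are independent and uniform among $N$ values. Given these cosets and the first point of each block, the other points are independent and uniform in their cosets.

2. The number of cosets seen is $T-J$, which gives the mean. Also $J$ is at most the number of colliding pairs. Deleting example $i$ lowers $J$ by one if its block is not a singleton, and otherwise leaves $J$ unchanged. At most $2J$ examples lie in such blocks, so the Efron--Stein inequality gives $\operatorname{Var}J\le2\E J$.

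3. Let $r=\lceil\sqrt{Ns}\rceil$. If $J<s$, the first $s+r$ examples show at least $r$ labels. Condition on any such beginning and fix $r$ of its labels. Among the next $4r$ examples, the number carrying one of these labels is binomial with mean $\nu=4r^2/N\ge4s$, and it is at most $J$. By Chernoff's bound it is below $\nu/4$ with probability at most $e^{-9\nu/32}\le e^{-s}$.
\end{proof}

Next let $\cE$ be a nonempty family of subgroups of order $h$. For a tuple $z$, let $c(z)$ be the number of members of $\cE$ that contain $z$. In the \emph{experiment on $\cE$}, we choose $H\in\cE$ uniformly, draw independent uniform elements $z_1,z_2,\dots$ of $H$, and put $c_j=c(z_1,\dots,z_j)$. A tuple $z\in G^j$ occurs with probability $c(z)/(|\cE|h^j)$, and given $z$ the subgroup $H$ is uniform among the members containing it. Hence
\begin{equation}\label{eq:inverse}
\E[1/c_j]=\frac{|\bigcup_{H\in\cE}H^j|}{|\cE|\,h^j}.
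\end{equation}
By Lagrange's theorem, a member other than $H$ contains a new element with probability at most $1/2$. So \eqref{eq:inverse} increases to $1$, and the overlap dimension is finite.

\begin{lemma}\label{lem:dim}
Let $\cF$ be a nonempty family of subgroups of a common order, and let $d=\od(\cF)$.
\begin{enumerate}
\item If $\Pr\{c_j=1\}>1/2$ for every nonempty $\cE\subseteq\cF$, then $d\le j$.
\item If $j\ge d+2$, then $\Pr\{c_j=1\}>1/6$ for every nonempty $\cE\subseteq\cF$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from \eqref{eq:inverse}. For item 2, let $P=\Pr\{c_d\le3\}$. Then $1/2<\E[1/c_d]\le P+(1-P)/4$, so $P>1/3$. If at most two wrong members remain, two more elements exclude them all with probability at least $1-2/4=1/2$.
\end{proof}

\section{General Bounds for $\HSP$}\label{sec:bounds}
Theorems~\ref{thm:main} and~\ref{thm:sharp} follow by combining Theorems~\ref{thm:low} and~\ref{thm:up} below. Theorem~\ref{thm:rho} is proved in Section~\ref{sec:rho}.

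\subsection{Lower bound}
An algorithm sees more than the collision tuple, because every pair of points with different labels also excludes candidates. We bound the value of this extra information by the factor
\[
R=N^b/(N)_b,\qquad\text{where } b=T-J .
\]
In all lower bounds, the cosets of the hidden subgroup are labelled by a uniformly random injection into $V$.

\begin{theorem}[Lower bound]\label{thm:low}
Let $0<\delta\le1/3$ and $T=S_\delta(\cH)$.
\begin{enumerate}
\item[(a)] If $\delta\ge4^{-N_*}$, then $T=\Omega(\sqrt{N_*\log(1/\delta)})$.
\item[(b)] Let $\cH_N$ have at least two members, let $d=d_N$, and let $a$ be the minimum of $[H:H\cap K]$ over distinct $H,K\in\cH_N$. Then $\mu_N(T)\ge(1-o(1))\,d/(1+1/\ln a)$, uniformly as $d\to\infty$.
\item[(c)] $T=\Omega(\max\{d_N,\sqrt{Nd_N}\})$ for every layer.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take two candidates $H\ne K$ of index at least $N_*$, and suppose $T\le N_*/4$. Consider the event that the points lie in distinct cosets of $H$ and also in distinct cosets of $K$. On this event the examples have the same law under both candidates, so the two error probabilities sum to at least its probability. Since $1-x\ge4^{-x}$ on $[0,1/2]$,
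\[
2\delta\ge\prod_{i<T}(1-2i/N_*)\ge4^{-T^2/N_*}.
\]
Thus $T\ge\min\{N_*/4,\sqrt{(N_*/2)\log(1/(2\delta))}\}$ in all cases. This proves (a), because $\log3\le\log(1/\delta)\le2N_*$.

(b) Fix $0<\varepsilon<1$, write $\mu=\mu_N(T)$, and suppose that $\mu(1+1/\ln a)\le(1-\varepsilon)d$. We reach a contradiction for large $d$ in three steps.
\begin{enumerate}
\item \emph{Many candidates survive a short tuple.} By Lemma~\ref{lem:dim}(1), some nonempty $\cE\subseteq\cH_N$ has $\Pr\{c_{d-1}=1\}\le1/2$. Let $j\le d-1$ and $M>0$. Given $c_j<M$, a union bound shows that $c_{d-1}>1$ has probability at most $Ma^{-(d-1-j)}$. Therefore
\begin{equation}\label{eq:survive}
\Pr\{c_j<M\}\le\tfrac12+Ma^{j-d+1}.
\end{equation}

\item \emph{Success given the partition.} Hide a uniform member of $\cE$. By Lemma~\ref{lem:coll}(1), the partition $\pi$ is independent of this member, and given a partition with $j$ repeats, $c(Z)$ has the law of $c_j$. Combining \eqref{eq:survive} with Lemma~\ref{lem:count} below gives, whenever $J\le d-1$,
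\begin{equation}\label{eq:success}
\Pr\{\text{success}\mid\pi\}\le\tfrac12+Ma^{J-d+1}+R/M .
\end{equation}

\item \emph{Typical partitions.} By Lemma~\ref{lem:typical} below, with probability $1-o(1)$ we have $J\le\mu+d^{2/3}\le d-1$ and $\ln R\le\mu+4d^{2/3}$. Take $M=\exp(\mu+5d^{2/3})$. For these partitions $R/M\le e^{-d^{2/3}}$, and
\[
\log_a\big(Ma^{J-d+1}\big)\le\mu(1+1/\ln a)-d+O(d^{2/3})\le-\varepsilon d/2 .
\]
\end{enumerate}
By \eqref{eq:success}, the algorithm succeeds with probability at most $1/2+o(1)$. This is less than $2/3$ once $d$ exceeds a bound depending only on $\varepsilon$.

(c) We have $1/(1+1/\ln a)>0.4$. So (b) gives an absolute constant $d_0$ such that $\mu_N(T)\ge d_N/3$ when $d_N\ge d_0$, and Lemma~\ref{lem:coll}(2) then gives the claim. If $1\le d_N<d_0$, then $N\le N_*$ and (a) with error $1/3$ suffices. The case $d_N=0$ is trivial.
\end{proof}

\begin{lemma}\label{lem:count}
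Hide a uniform member of a family $\cE$ of subgroups of index $N$. For every algorithm, every possible partition $\pi$ and every $M>0$,
\[
\Pr\{\text{success and }c(Z)\ge M\mid\pi\}\le R/M .
\]
\end{lemma}

\begin{proof}
Given the hidden subgroup and the points, the blocks of $\pi$ receive uniformly random distinct labels. An algorithm that knows the points and $\pi$ could produce such labels itself. After fixing its randomness, we may therefore assume that its output is a function of the points and $\pi$.

Fix $\pi$ with $b$ blocks, and let $j=T-b$ and $h=|G|/N$. For each $x\in G^T$ the output on $(x,\pi)$ is correct for at most one member of $\cE$. So $x$ contributes at most $1/(|\cE||G|^T)$ to the probability of success with partition $\pi$.

The tuple $x$ is determined by the first point of each block and by its collision tuple $z\in G^j$. Since $\sum_zc(z)=|\cE|h^j$, at most $|\cE|h^j/M$ tuples $z$ have $c(z)\ge M$. The joint probability of success, $c(Z)\ge M$ and $\pi$ is thus at most
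\[
\frac{|G|^b\,|\cE|\,h^j}{M\,|\cE|\,|G|^T}=\frac{N^{-j}}{M}.
\]
Divide by $\Pr\{\pi\}=(N)_b/N^T$.
\end{proof}

\begin{lemma}\label{lem:typical}
Let $\mu=\mu_N(T)\le D$, where $D\ge8$. With probability at least $1-3D^{-1/3}$, both $J\le\mu+D^{2/3}$ and $\ln R\le\mu+4D^{2/3}$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality and Lemma~\ref{lem:coll}(2), the first bound fails with probability at most $2D^{-1/3}$.

Let $\theta=D^{-1/3}\le1/2$, and follow $W=R^\theta(1-\theta)^J$ as the examples arrive. Initially $W=1$. Suppose a fraction $x$ of the cosets has been seen. A repeat multiplies $W$ by $1-\theta$, and a new label multiplies it by $(1-x)^{-\theta}$. The expected multiplier is
\[
x(1-\theta)+(1-x)^{1-\theta}\le1
\]
by Bernoulli's inequality. Hence $\E W\le1$, and $\ln W\le D^{1/3}$ except with probability $e^{-D^{1/3}}\le D^{-1/3}$. When both events hold, the inequality $-\ln(1-\theta)\le\theta+\theta^2$ gives
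\[
\ln R\le(1+\theta)J+D^{2/3}\le\mu+4D^{2/3}. \qedhere
\]
\end{proof}

\subsection{Upper bound}
\begin{theorem}[Upper bound]\label{thm:up}
Let $0<\delta\le1/3$.
\begin{enumerate}
\item[(a)] $S_\delta(\cH)=O\big(\max_N\max\{d_N,\sqrt{Nd_N}\}+\sqrt{N_*\log(1/\delta)}+\log(1/\delta)\big)$. The last term can be dropped if $\delta\ge4^{-N_*}$.
\item[(b)] If $\cH=\cH_N$, $\delta$ is fixed and $d=d_N\to\infty$, then $\mu_N(S_\delta(\cH))\le(1+o(1))d$.
\end{enumerate}
\end{theorem}

The algorithm need not generate the hidden subgroup, nor exclude every other candidate. It breaks ties within each layer by a fixed order, which is constructed in Lemma~\ref{lem:order}. It then uses fresh examples to choose between the layers. Set
\[
\ell=\lceil\log(1/\delta)\rceil+5,\qquad
T=\max_{N\le N_*}\Big(d_N+\ell+5\big\lceil\sqrt{N(d_N+\ell)}\big\rceil\Big).
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
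\textbf{Algorithm 1.} Identifying the hidden subgroup
\begin{enumerate}
\item Draw $T$ examples and form their collision tuple $Z$.
\item In each layer take the last member that contains $Z$, if there is one. Let $\cL$ be the set of these subgroups.
\item Draw $T$ new examples and form their collision tuple $Z'$.
\item Return the smallest member of $\cL$ that contains $Z'$. If there is none, return any candidate.
\end{enumerate}
\end{minipage}}
\end{center}

\subsubsection{Correctness Analysis}
We begin with the threshold theorem. Rossman \cite{Rossman} proved that, for a downward closed family of subspaces of $\mathbb{F}_q^n$, the odds that a random subspace belongs to the family drop by a factor of at least $q$ with each added dimension. His proof uses the spectrum of Grassmann graphs. The next lemma is an analogue for all finite groups.

\begin{lemma}\label{lem:threshold}
Let $\mathcal C$ be any set of subgroups of a finite group $H$. Let $q_j$ be the probability that some member of $\mathcal C$ contains a uniform tuple from $H^j$. If $j\ge1$ and $q_j<1$, then
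\[
\frac{q_{j+1}}{1-q_{j+1}}\le\frac12\cdot\frac{q_j}{1-q_j}.
\]
\end{lemma}

\begin{proof}
Work in the real space $L^2(H^j)$ with the uniform probability measure. Let $\phi$ be the indicator of $\bigcup_{C\in\mathcal C}C^j$. Its mean is $q=q_j$. For $y\in H$, define
\[
(U_{i,y}\psi)(z)=\psi(z_1,\dots,z_iy,\dots,z_j),\qquad P_y=\prod_{i=1}^j\frac{I+U_{i,y}}2 .
\]
Each $U_{i,y}$ is an isometry, so the factors of $P_y$ are commuting contractions. Put $F(z,y)=(P_y\phi)(z)$. For uniform $(z,y)\in H^{j+1}$ we have $\E F=q$. If some $C\in\mathcal C$ contains both $z$ and $y$, then $F(z,y)=1$. Hence $q_{j+1}\le\Pr\{F=1\}$.

We now bound the variance of $F$. The operator $A_i=\E_yU_{i,y}$ averages over coordinate $i$, and it commutes with every $U_{k,y}$. The operators $Q_i=(I-A_i)A_{i+1}\cdots A_j$ are mutually orthogonal projections that commute with $P_y$. With $\phi_i=Q_i\phi$ we have $\phi-q=\sum_i\phi_i$. Therefore
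\[
\|P_y\phi-q\|^2=\sum_i\|P_y\phi_i\|^2\le\sum_i\Big\|\frac{I+U_{i,y}}2\phi_i\Big\|^2
=\frac12\sum_i\big(\|\phi_i\|^2+\langle\phi_i,U_{i,y}\phi_i\rangle\big).
\]
Averaging over $y$ removes the inner products, since $A_i\phi_i=0$. So $\sigma^2=\operatorname{Var}F\le q(1-q)/2$. Cantelli's inequality gives
\[
q_{j+1}\le\Pr\{F-q\ge1-q\}\le\frac{\sigma^2}{\sigma^2+(1-q)^2}\le\frac q{2-q},
\]
which is equivalent to the assertion.
\end{proof}

We order a layer by repeatedly removing an easy member. The same device underlies recursive teaching \cite{ZLHZ}.

\begin{lemma}\label{lem:order}
Each layer $\cH_N$ has a linear order with the following property. For every $H\in\cH_N$ and $j\ge d_N+2$, the probability that some later member contains a uniform tuple from $H^j$ is at most $20\cdot2^{d_N-j}$.
\end{lemma}

\begin{proof}
Let $\cE$ be the set of members not yet placed. By Lemma~\ref{lem:dim}(2) and averaging, there is $H\in\cE$ such that, with probability more than $1/6$, no other member of $\cE$ contains a uniform tuple from $H^{d_N+2}$. Place this $H$ next. Apply Lemma~\ref{lem:threshold} to $\mathcal C=\{H\cap K:K\in\cE,\ K\ne H\}$. The odds at length $d_N+2$ are less than $5$, so $q_j\le5\cdot2^{-(j-d_N-2)}$.
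\end{proof}

Choosing between the layers costs only a constant number of collisions.

\begin{lemma}\label{lem:layers}
Let $\cL$ be a set of subgroups of $G$ with pairwise different orders. Let $H\in\cL$ and $j\ge3$. The probability that some smaller member of $\cL$ contains a uniform tuple from $H^j$ is at most $4\cdot2^{-j}$.
\end{lemma}

\begin{proof}
For $K\in\cL$ with $|K|<|H|$, put $u=[H:H\cap K]$ and $v=[K:H\cap K]$. Then $1\le v<u$ and $|K|=|H|v/u$, so the pair $(u,v)$ determines $K$. Thus at most $u-1$ such members have a given value of $u$. Each contains the tuple with probability $u^{-j}$. The total is at most
\[
\sum_{u\ge2}(u-1)u^{-j}\le2^{3-j}\big(\zeta(2)-\zeta(3)\big)<4\cdot2^{-j}. \qedhere
\]
\end{proof}

Now let $H$ be the hidden subgroup, of index $N$. It always contains $Z$ and $Z'$.

If $N>N_*$, then $H$ is alone in its layer and is smaller than every other candidate. Algorithm 1 returns it with certainty.

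Suppose $N\le N_*$. By Lemma~\ref{lem:coll}(3), each of $Z$ and $Z'$ has length at least $d_N+\ell$, except with probability $e^{-\ell}$. Given its length, each is a uniform tuple from $H$. If $Z$ is long enough, Lemma~\ref{lem:order} shows that $H\notin\cL$ with probability at most $20\cdot2^{-\ell}$. The tuple $Z'$ is independent of $\cL$. So if $H\in\cL$ and $Z'$ is long enough, Lemma~\ref{lem:layers} shows that Step 4 errs with probability at most $4\cdot2^{-\ell}$. The total error is at most $26\cdot2^{-\ell}<\delta$.

\subsubsection{Complexity Analysis}
Algorithm 1 uses
\[
2T=O\Big(\max_N\max\{d_N,\sqrt{Nd_N}\}+\sqrt{N_*\ell}+\ell\Big)
\]
examples, and $\ell=O(\log(1/\delta))$. If $\delta\ge4^{-N_*}$, then $\ell=O(N_*)$, so $\ell=O(\sqrt{N_*\ell})$. This proves Theorem~\ref{thm:up}(a).

For (b), run only Steps 1 and 2 and return the single member of $\cL$. Take for $T$ the least integer with $\mu_N(T)\ge d+2d^{2/3}$. The increments of $\mu_N$ lie in $[0,1]$, so $\mu_N(T)\le d+2d^{2/3}+1$. By Chebyshev's inequality and Lemma~\ref{lem:coll}(2), $J\ge d+d^{2/3}$ with probability $1-O(d^{-1/3})$. By Lemma~\ref{lem:order} the error tends to zero. Hence $S_\delta(\cH)\le T$ for large $d$, which proves (b). \qed

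\subsection{Estimating the dimension}\label{sec:rho}
\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:rho}]
Write $d=\od(\cF)$, $\rho=\rho(\cF)$, $h=|G|/N$ and $w(\cE)=|\bigcup_{H\in\cE}H|/h$. Since $w(\cE)\le|\cE|$, we have $\rho\ge1$. Every nonempty $\cE\subseteq\cF$ satisfies
\begin{equation}\label{eq:w}
|\cE|\le w(\cE)^\rho\le N^\rho .
\end{equation}

For the lower bound, let $|\cE|\ge2$, so that $w(\cE)\ge3/2$. Since $\bigcup H^d\subseteq(\bigcup H)^d$, we have $w(\cE)^d>|\cE|/2$. Hence $\log|\cE|/\log w(\cE)<d+2\le3d$.

For the upper bound, put $\gamma=1/(4\rho)$ and run the experiment on any nonempty $\cE\subseteq\cF$. Call step $j+1$ \emph{productive} if $c_{j+1}\le c_j^{1-\gamma}$. Given $z_1,\dots,z_j$, the chosen subgroup is uniform among the $c_j$ surviving members. By Claim~\ref{cl:shrink} below, each step is therefore productive with conditional probability at least $1/8$, as long as $c_j\ge2^{4\rho}$.

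By \eqref{eq:w}, $\log c_0\le\rho\log N$. So $s=\lceil4\rho\ln\log N\rceil$ productive steps bring $\log c_j$ down to at most $\rho$. The first time at which $c_j<2^{4\rho}$ thus has expectation at most $8s$, and it is at most $32s$ with probability at least $3/4$. Another $\lceil4\rho\rceil+2$ elements then exclude all wrong members with probability at least $3/4$. Since $9/16>1/2$, Lemma~\ref{lem:dim}(1) gives
\[
d\le32s+\lceil4\rho\rceil+2=O(\rho\log\log(2N)). \qedhere
\]
\end{proof}

The families that attain the factor $\log\log N$ are given in Remark~\ref{rem:gap}.

\begin{claim}\label{cl:shrink}
Let $\cE\subseteq\cF$ have $n\ge2^{4\rho}$ members. In the experiment on $\cE$, we have $\Pr\{c_1\le n^{1-\gamma}\}\ge1/8$.
\end{claim}

\begin{proof}
Let $B=\{g\in G:c(g)>n^{1-\gamma}\}$. Since $\sum_gc(g)=nh$, we have $|B|\le hn^\gamma$. Let $\cE'$ consist of the members $H$ with $|H\cap B|\ge3h/4$.

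If $g\in H\in\cE'$, at least $h/2$ elements $x\in H$ satisfy both $x\in B$ and $x^{-1}g\in B$. So every element of the union of $\cE'$ is a product of two elements of $B$ in at least $h/2$ ways. This gives $w(\cE')\le2|B|^2/h^2\le2n^{2\gamma}$. By \eqref{eq:w}, $|\cE'|\le2^\rho\sqrt n\le n/2$.

The chosen subgroup therefore lies outside $\cE'$ with probability at least $1/2$. In that case $z_1\notin B$ with probability at least $1/4$.
\end{proof}

\section{Application}\label{sec:app}
Each family in this section is a single layer, so $N_*=N$ and the sample complexity is $\Theta(\max\{d,\sqrt{Nd}\})$ with $d=\od(\cH)\ge1$.

\subsection{Abelian hidden subgroup problem}
\begin{proof}[Proof of Corollary~\ref{cor:rahsp}]
We show that
\begin{equation}\label{eq:kappa}
\kappa-4\le d\le\kappa+1 .
\end{equation}
Note that $\kappa\ge\max_ik_i$. Since $k_i<n_i$, every proper subspace of $H_i$ lies in another subspace of rank $k_i$. So $H=\prod_iH_i$ is the only candidate containing a tuple from $H^j$ exactly when, for every $i$, the $i$-th components span $H_i$. For a uniform tuple these events are independent. The $i$-th is impossible if $j<k_i$. For $j\ge k_i$ its failure probability $\varepsilon_i=1-\prod_{r=0}^{k_i-1}(1-p_i^{r-j})$ satisfies
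\[
p_i^{k_i-1-j}\le\varepsilon_i<2p_i^{k_i-1-j}.
\]

For $j=\kappa+1$ we get $\sum_i\varepsilon_i<1/2$, so $d\le\kappa+1$ by Lemma~\ref{lem:dim}(1). For the other inequality we may assume $\kappa\ge4$. Take $j=\kappa-3$. The minimality of $\kappa$ gives $\sum_ip_i^{k_i-1-j}>2$. Hence $\Pr\{c_j=1\}\le e^{-2}<1/6$ in the experiment on $\cH$. Lemma~\ref{lem:dim}(2) gives $j\le d+1$, which proves \eqref{eq:kappa}.

Thus $d=\Theta(\kappa)$. If the primes are distinct, then $\sum_ip_i^{-2}<1$, so $\kappa\le\max_ik_i+2$.
\end{proof}

\begin{remark}\label{rem:gap}
Take $p_i=n_i=2$ and $k_i=1$ for all $i\in[m]$. Then $N=h=2^m$ and $\kappa=1+\lceil\log m\rceil$, so $d=\log\log N+O(1)$. The sample complexity is $\Theta(\sqrt{2^m\log(2m)})$. In particular, the upper bound in \cite[Corollary 6]{YL} can fail when primes repeat.

For $\cE\subseteq\cH$ and $I\subseteq[m]$, let $\cE_I$ be the set of restrictions $(H_i)_{i\in I}$ of members of $\cE$. Exactly $|\cE_I|$ elements of the union of $\cE$ have $I$ as their set of nonzero components. Also $|\cE_I|\,|\cE_{[m]\setminus I}|\ge|\cE|$. Pairing each $I$ with its complement shows that the union has at least $2^m\sqrt{|\cE|}$ elements. Hence $\rho\le2$, which completes the proof of Theorem~\ref{thm:rho}.
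\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:abelian}]
For $p\nmid N$, all candidates have the same Sylow $p$-subgroup. If $k=0$, this also holds for $p\mid N$, so there is one candidate. Assume $k\ge1$.

For $p\mid N$, the Sylow $p$-subgroup of a candidate has rank at most $\min\{r_p,v_p\}\le k+1$. So it has fewer than $p^{k+1}/(p-1)$ maximal subgroups. The projections of $k+3$ uniform elements therefore generate all these Sylow subgroups, except with probability at most
\begin{equation}\label{eq:primes}
\sum_{p\text{ prime}}\frac1{p^2(p-1)}<\frac12 .
\end{equation}
Lemma~\ref{lem:dim}(1) gives $d\le k+3$.

Conversely, let $p$ attain the maximum defining $k$. Since $k+1\le\min\{r_p,v_p+1\}$, some subgroup $M\le G$ of index $N/p$ contains a copy of $\mathbb{Z}_p^{k+1}$. Then $M/pM$ has dimension at least $k+1$. Let $\cE\subseteq\cH$ consist of the subgroups of index $p$ in $M$. Any $j\le k-1$ elements of $M$ lie together in at least $p+1$ of them. So $\E[1/c_j]\le1/3$, and \eqref{eq:inverse} gives $d\ge k$.
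\end{proof}

\subsection{Generalized Simon's Problem}
\begin{proof}[Proof of Corollary~\ref{cor:gsp}]
Here $\kappa=k$, so \eqref{eq:kappa} and Theorem~\ref{thm:sharp} give $\mu_N(S)\le(1+o(1))k$.

For the converse, fix $0<\varepsilon<1$ and consider an algorithm with $\mu_N(T)\le(1-\varepsilon)k$. By Lemma~\ref{lem:typical}, with probability $1-o(1)$ the partition satisfies $J\le(1-\varepsilon/2)k$ and $\ln R\le k$. We also always have $R\le N^N/N!\le e^N$.

If $Z$ spans a subspace of dimension $r$, the number of candidates containing it is the Gaussian binomial coefficient $\binom{n-r}{k-r}_p\ge p^{(k-r)(n-k)}$. Since $r\le J$, the above partitions have $c(Z)\ge N^{\varepsilon k/2}$. By Lemma~\ref{lem:count}, the conditional success probability is at most
\[
\exp\big(\min\{k,N\}-(\varepsilon k/2)\ln N\big).
\]
This tends to zero both for $N\le\sqrt k$ and for $N>\sqrt k$. Hence $\mu_N(S)\ge(1-o(1))k$. The two special cases follow from the asymptotics of $\mu_N$.
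\end{proof}

\begin{remark}
In general, $N$ and $d$ do not determine the leading constant. Let the candidates be the hyperplanes of a known subspace $W\le\mathbb{Z}_2^n$ of dimension $k+1$. As in $\GSP$, we have $N=2^{n-k}$ and $d=k+O(1)$. An algorithm can sort its points into the $N/2$ cosets of $W$. Each repeat then gives a uniform element of $W$, and the labels show whether it lies in $H$. A spanning set of such elements determines $H$. So for $1\ll k\ll N$, $(1+o(1))\sqrt{kN}$ examples suffice, whereas $\GSP$ needs $(1+o(1))\sqrt{2kN}$.
\end{remark}

\subsection{Non-Abelian hidden subgroup problem}
We use the fact that $A_n^{n!/8}$ is generated by two elements for all large $n$. Kantor and Lubotzky \cite{KL} used these groups to show that boundedly many random elements need not generate a group of rank $2$. We arrange the candidates so that the same obstruction prevents identification.

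\begin{proof}[Proof of Corollary~\ref{cor:alt}]
Let $t=n!/8$ and $G=A_{n+1}^t$. Let $\cH$ consist of all products of $t$ point stabilizers. Each candidate is isomorphic to $A_n^t$, so it has rank $2$ and index $N=(n+1)^t$. Two different point stabilizers meet in a subgroup of index $n$ in each, so $a=n$.

A tuple from $H^j$ lies in another candidate exactly when, in some coordinate, its $j$ permutations have a second common fixed point. For a uniform tuple, these $t$ events are independent, and each has probability between $n^{-j}$ and $n^{1-j}$.

For $j=\lceil\log_nt\rceil+2$, one of them occurs with probability at most $1/n$. For $j=\lfloor\log_nt\rfloor-1$, none occurs with probability at most $e^{-n}$. Lemma~\ref{lem:dim} gives
\[
d=\log_nt+O(1)=(1+o(1))n .
\]
Since $a\to\infty$, Theorem~\ref{thm:sharp} shows that the sample complexity $S$ satisfies $\mu_N(S)\sim n$. As $n=o(N)$, we get $S\sim\sqrt{2nN}$. The bound \eqref{eq:YLup} would give $O(\sqrt N)$.
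\end{proof}

\begin{remark}\label{rem:rank}
The proof of \eqref{eq:YLup} in \cite[Section 3.2.1]{YL} uses the assertion that $r$ uniform elements generate a group of rank $r$ with probability above $1/4$. This is the step that fails above.

By Lemma~\ref{lem:dim}(1), $d_N\le j$ whenever $j$ uniform elements generate each candidate with probability above $1/2$. For Abelian candidates, the estimate \eqref{eq:primes} gives $d_N\le\sr(\cH)+2$, so Theorem~\ref{thm:main} recovers \eqref{eq:YLup}. For a general finite group $H$ of rank $r$, Lubotzky \cite{Lubotzky} proved that the expected number of uniform elements needed to generate it is $O(r+\log\log(4|H|))$. By Markov's inequality, \eqref{eq:YLup} therefore holds for all groups once $\sr(\cH)$ is replaced by $\sr(\cH)+\log\log(4|G|)$.
\end{remark}

\section{Conclusion}\label{sec:con}
The classical sample complexity of $\HSP$ is determined up to absolute constants, for every finite group and every candidate family, by the indices and overlap dimensions of the layers. For $\GSP$ of growing rank, and for single layers in which both $d$ and $a$ grow, the leading constant is determined as well.

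Two questions remain open. The first is to find the leading constant for every single layer with $d\to\infty$; when $a$ is bounded, it must account for the pairs of examples that do not collide. The second is whether the randomized query complexity of an arbitrary candidate family has a comparable description.

\end{document}
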